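# Smoother than Assumed: Minimax Rates and Cost-free Super-efficiency in Segmented Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two polynomials meet at an unknown break-point, where their derivatives of order below $k$ are known to agree. We ask how well the break-point can be located from $n$ observations near a regression function whose first jump is in the derivative of order $m\ge k$. The local minimax rate under absolute loss is shown to be $n^{-1/\nu}$, where $\nu=\min\{2m+1,\,4(m-k)+2\}$. For example, the global rate for continuously differentiable piecewise cubics is $n^{-1/6}$. For $k<m\le 2k$ we find the exact minimax constant and prove that least squares attains it. We also show that, once continuity is known, the rate $n^{-1/2}$ can be reached at every fixed parameter with no first-order increase in the local or global maximal risk. Without that knowledge this is impossible.

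*Key words:* change-point; exact minimax constant; free-knot spline; phase transition; super-efficiency

## 1. INTRODUCTION

An estimator that beats the local minimax rate at a fixed parameter is usually expected to have an inflated maximal risk nearby. Chen (2021) exhibited this trade-off in segmented linear regression. If the break-point may be either a jump or a kink, its location has minimax rate $n^{-1/3}$, whereas a known kink can be located at rate $n^{-1/2}$. Chen's Hodges-type estimator recovers the faster rate at every fixed kink, but its maximal risk is of larger order than $n^{-1/3}$.

The difficult functions in that example are those that are smoother at the break-point than the model assumes. For straight lines this can happen only if nothing is assumed. For polynomials of degree $p\ge2$, one may impose $k$ continuity constraints with $0<k<p$, as is common in practice (Gallant & Fuller, 1973), and the truth may satisfy $m>k$ of them. How much is such partial knowledge worth, and does super-efficiency still have to be paid for?

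We show that the local minimax rate is $n^{-1/\nu(k,m)}$, where

$$
\nu(k,m)=\min\{2m+1,\ 4(m-k)+2\}=\begin{cases}2m+1 & \text{if } m\ge 2k,\\ 4(m-k)+2 & \text{if } m<2k.\end{cases}\tag{1}
$$

Thus constraints do not improve the rate until more than half of the valid ones have been imposed. For $k<m\le2k$, the problem reduces asymptotically to a choice between two locations. This yields the minimax constant explicitly and shows that least squares attains it. Finally, for every $k\ge1$ we construct an estimator that converges at rate $n^{-1/2}$ at each fixed parameter and has asymptotically the same maximal risk as least squares. The penalty observed by Chen (2021) is therefore unavoidable only when $k=0$.

The two extreme values of $k$ have been studied before. For $k=0$, Yu et al. (2022) obtained the rate $n^{-1/(2m+1)}$ up to a logarithmic factor, allowing multiple break-points. They also gave a lower bound of order $n^{-1/2}$ for $k=p$, and remarked that Chen's construction extends to higher degrees. See Hidalgo et al. (2019, 2023) for the cube-root rate in threshold regression, and Hinkley (1969) and Boysen & Munk (2008) for root-$n$ theory when $k=p$. For continuous segmented models, Feder (1975) gave the pointwise bound $O_p(n^{-1/(2m)})$ for least squares. We know of no earlier minimax rate or constant for the break-point when $0<k<p$.

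Several ideas used here have precedents in other problems. The second exponent in (1) has the same form as the one that Heinrich & Kahn (2018) found for overfitted mixtures, where the pointwise rate $n^{-1/2}$ is also attainable. Our matching of derivatives parallels their matching of moments. The condition $p\ge2k$, under which a spline can be supported between two knots, appears in the phase transition of Shen et al. (2022) for estimating the regression function. Batenkov & Yomdin (2013) studied a related algebraic recovery problem at its nondegenerate points, which correspond to $m=k$. Working with a hardest pair of parameters follows Donoho & Liu (1991). In nonparametric problems, the compatibility of super-efficiency with minimaxity was studied by Brown et al. (1997) and Cai & Low (2005).

Section 2 specifies the model and Section 3 states the minimax results. Super-efficiency is treated in Section 4, and Sections 5 and 6 contain examples and comments. The proofs are in the appendix.

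## 2. MODEL SETUP: SEGMENTED POLYNOMIAL REGRESSION WITH A SINGLE BREAK-POINT

Fix integers $0\le k\le p$ and constants $\sigma>0$ and $\delta\in(0,1/2)$. Let $\mathcal P$ be the space of real polynomials of degree at most $p$, with norm $|Q|_*=\max_{0\le j\le p}\sup_{x\in[0,1]}|Q^{(j)}(x)|$. The data are

$$
Y_i=f_\theta(X_i)+\sigma\varepsilon_i,\qquad X_i=i/(n+1)\qquad(i=1,\dots,n),
$$

where the $\varepsilon_i$ are independent $N(0,1)$ variables and

$$
f_\theta(x)=P(x)+D(x)\mathbf 1_{\{x>\tau\}},\qquad \theta=(\tau,P,D)\in[0,1]\times\mathcal P^2 .
$$

The jump in the $j$th derivative of $f_\theta$ is $D^{(j)}(\tau)$. We fit over

$$
\bar\Theta_k=\big\{\theta\ \big|\ \tau\in[\delta/2,1-\delta/2],\ D^{(j)}(\tau)=0\text{ for }0\le j<k\big\},
$$

and assume that the truth belongs to

$$
\Theta_k=\big\{\theta\in\bar\Theta_k\ \big|\ \delta<\tau<1-\delta,\ \max_j|D^{(j)}(\tau)|>\delta\big\}.
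$$

For $p=1$, the sets $\Theta_0$ and $\Theta_1$ are the two parameter spaces of Chen (2021), without their boundaries. When $D\ne0$, the *order* of $\theta$ is $m=\min\{j\mid D^{(j)}(\tau)\ne0\}$, and we write $\kappa=D^{(m)}(\tau)$. A jump has order zero and a kink has order one.

For an estimator $T$ of $\tau$, define the risk and the local maximal risk by

$$
R(\theta,T)=E_\theta|T-\tau|,\qquad R_\eta(\theta,T)=\sup_{\theta'\in\Theta_k:\ d(\theta,\theta')\le\eta}R(\theta',T),
$$

where $d(\theta,\theta')=|\tau-\tau'|+|P-P'|_*+|D-D'|_*$.

Functions are identified with their vectors of values at the design points, so that $\|g\|^2=\sum_i g(X_i)^2$, with corresponding inner product $\langle\cdot,\cdot\rangle$. The least squares estimator under $l$ constraints is

$$
\widehat\theta_l=(\widehat\tau_l,\widehat P_l,\widehat D_l)\in\operatorname{argmin}_{\theta\in\bar\Theta_l}\|Y-f_\theta\|^2 .\tag{2}
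$$

It exists for large $n$, and ties are resolved in favour of the smallest break-point.

## 3. MINIMAX RATE OF CONVERGENCE

We begin with the local rate, for all values of $k$ and $m$.

**THEOREM 1.** *Let $\theta\in\Theta_k$ have order $m$, and put $\nu=\nu(k,m)$. Then*

$$
0<\lim_{\eta\to0+}\liminf_{n\to\infty}\ \inf_T n^{1/\nu}R_\eta(\theta,T)\le\lim_{\eta\to0+}\limsup_{n\to\infty}\ n^{1/\nu}R_\eta(\theta,\widehat\tau_k)<\infty .
$$

The global rate is set by the parameters of order $p$.

**COROLLARY 1.** *Both $\inf_T\sup_{\theta\in\Theta_k}R(\theta,T)$ and $\sup_{\theta\in\Theta_k}R(\theta,\widehat\tau_k)$ are of exact order $n^{-1/\nu(k,p)}$.*

The two exponents in (1) correspond to two ways of hiding a shift of the break-point from $\tau$ to $\tau+\Delta$. If $m\ge2k$, the polynomial $D(x)=(x-\tau)^{m-k}(x-\tau-\Delta)^k$ satisfies the constraints at both locations. The two regression functions then differ only on the interval between them, and their squared $L_2$ distance is of order $\Delta^{2m+1}$.

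If $m<2k$, there are too few zeros for this, and the polynomial itself has to change. The change can nevertheless be very small. For $k=2$ and $m=3$, take

$$
D(x)=(x-\tau)^2(x-\tau-3\Delta/2),\qquad D(x)+\Delta^3/2=(x-\tau-\Delta)^2(x-\tau+\Delta/2).
$$

A vertical shift of $\Delta^3/2$ moves the double zero by $\Delta$, which leads to the rate $n^{-1/6}$. In general, the smallest possible change is of order $\Delta^{2(m-k)+1}$.

In this example the double zero can only move to the other critical point of the cubic. Such uniqueness holds whenever $k<m\le2k$: on the scale $n^{-1/\nu}$, the only location that can be confused with $\tau$ is $\tau-2D^{(m-1)}(\tau)/D^{(m)}(\tau)$. This makes an exact calculation possible. Put

$$
b_j=\frac{(j!)^2}{(2j)!\,(2j+1)!},\qquad \lambda_j(t)=\frac1{b_j}\left\{\frac{(p-j)!}{(p+j+1)!}\right\}^2\{t(1-t)\}^{2j+1}.\tag{3}
$$

For $\theta$ of order $m\le 2k$, and with $\Phi$ the standard normal distribution function, let

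$$
K(\theta)=\begin{cases}\kappa^2\,b_{m-k}^2\,\lambda_{2k-m-1}(\tau)&\text{if }m<2k,\\ \kappa^2/(2m+1)!&\text{if }m=2k,\end{cases}
\qquad
M(\theta)=\left\{\frac{4\sigma^2}{K(\theta)}\right\}^{1/\nu}\max_{z>0}z^{2/\nu}\Phi(-z).\tag{4}
$$

**THEOREM 2.** *Let $\theta\in\Theta_k$ have order $m$ with $k<m\le2k$, and put $\nu=\nu(k,m)$. Then*

$$
\lim_{\eta\to0+}\liminf_{n\to\infty}\ \inf_T n^{1/\nu}R_\eta(\theta,T)=\lim_{\eta\to0+}\limsup_{n\to\infty}\ n^{1/\nu}R_\eta(\theta,\widehat\tau_k)=M(\theta).
$$

*If $k<p\le2k$, both quantities in Corollary 1 equal $\{M_*+o(1)\}n^{-1/\nu(k,p)}$, where $M_*$ is the value of $M$ for $m=p$ and $\kappa=\tau=\delta$.*

Least squares is thus asymptotically minimax, constant included, although the problem is not regular. The proof shows that it chooses between the two candidate locations as a likelihood ratio test would.

## 4. A SUPER-EFFICIENT ESTIMATOR

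When $m>k\ge1$, the hardest pairs approach a parameter of order $m$ but do not include it. As a result, least squares is already super-efficient there. For $k=1$, the next bound is a version in expectation of the rate of Feder (1975).

**PROPOSITION 1.** *If $k\ge1$ and $\theta\in\Theta_k$ has order $m$, then $R(\theta,\widehat\tau_k)=O(n^{-1/\{2(m-k+1)\}})$.*

To reach the rate $n^{-1/2}$, we select the number of constraints from the data, in the spirit of Chen (2021) and Heinrich & Kahn (2018). Call $l\in\{k+1,\dots,p\}$ *accepted* if

$$
\|f_{\widehat\theta_l}-f_{\widehat\theta_k}\|\le\log n\qquad\text{and}\qquad|\widehat D_l^{(l)}(\widehat\tau_l)|\ge\frac{1+|\widehat D_l|_*}{\log n}.\tag{5}
$$

Let $\widehat l$ be the largest accepted value, with $\widehat l=k$ if there is none, and set $\widehat\tau^S=\widehat\tau_{\widehat l}$. The second condition in (5) allows extra constraints only when the resulting fit has a clear jump in the next derivative. This is what protects the maximal risk.

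**THEOREM 3.** *Let $k\ge1$, and let $\theta\in\Theta_k$ have order $m$. Then $\mathrm{pr}_\theta(\widehat l\ne m)=O(n^{-1})$ and*

$$
\limsup_{n\to\infty}n^{1/2}R(\theta,\widehat\tau^S)<\infty .
$$

*Moreover, for every sufficiently small $\eta>0$, as $n\to\infty$,*

$$
\frac{R_\eta(\theta,\widehat\tau^S)}{R_\eta(\theta,\widehat\tau_k)}\to1,\qquad\frac{\sup_{\theta'\in\Theta_k}R(\theta',\widehat\tau^S)}{\sup_{\theta'\in\Theta_k}R(\theta',\widehat\tau_k)}\to1 .
$$

Hence, for $k\ge1$, Theorems 1 and 2 and Corollary 1 also hold for $\widehat\tau^S$. At each fixed parameter, this estimator agrees with probability tending to one with the least squares estimator that is told the true order.

The assumption $k\ge1$ cannot be dropped. A standard contiguity argument shows that the penalty in Theorem 4 of Chen (2021) applies to every super-efficient estimator and every degree.

**THEOREM 4.** *Let $k=0$, and let $\theta\in\Theta_0$ have order $m$. If $n^{1/(2m+1)}R(\theta,T_n)\to0$, then $n^{1/(2m+1)}R_\eta(\theta,T_n)\to\infty$ for every $\eta>0$.*

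For $p\ge1$, therefore, a globally rate-minimax estimator with risk $O(n^{-1/2})$ at every fixed parameter exists if and only if $k\ge1$.

## 5. NUMERICAL ILLUSTRATION

Table 1 lists the global exponents for small degrees. Knowing only that the function is continuous improves the rate for straight lines, but for no higher degree.

*Table 1. Values of $\nu(k,p)$; the global minimax rate is $n^{-1/\nu(k,p)}$.*

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| $p=1$ | 3 | 2 | | | | |
| $p=2$ | 5 | 5 | 2 | | | |
| $p=3$ | 7 | 7 | 6 | 2 | | |
| $p=4$ | 9 | 9 | 9 | 6 | 2 | |
| $p=5$ | 11 | 11 | 11 | 10 | 6 | 2 |

Evaluating (4) gives the following asymptotic local minimax risks, with constants rounded to two decimal places:

(a) for continuous piecewise quadratics, near a break-point of order two, $0.82\,\{\sigma^2/(n\kappa^2)\}^{1/5}$;

(b) for continuously differentiable piecewise cubics, near a break-point of order three, $1.17\,[\sigma^2/\{n\kappa^2\tau(1-\tau)\}]^{1/6}$.

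In (a), the two candidate locations are distinguished by the observations between them, so the risk does not involve $\tau$. In (b), they are distinguished by estimating a small vertical offset from the whole sample, which accounts for the factor $\tau(1-\tau)$.

## 6. DISCUSSION

Whether super-efficiency must be paid for in these models depends on where the hardest pairs lie. For $k=0$, a parameter of order $m$ is itself a member of a hardest pair, so an improvement there harms its partner. For $m>k\ge1$, moving the estimate by at most $n^{-1/\{2(m-k+1)\}}$, up to logarithmic factors, is enough to obtain the root-$n$ rate. Such a move is negligible on the minimax scale. Theorem 3 concerns maximal risks, and does not assert that $\widehat\tau^S$ dominates least squares.

We have not determined the minimax constant for $m>2k$. In that range the uniqueness and nondegeneracy of the competing parameter, on which the proof of Theorem 2 rests, can fail. Multiple break-points and non-Gaussian errors are also left open.

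## APPENDIX: PROOFS

Throughout, $n$ is sufficiently large and $c,C>0$ are generic constants. Primes label parameters, and derivatives are always written with bracketed superscripts. For two parameters $\theta$ and $\theta'$, put $\Delta=\tau'-\tau$, $V=D-D'$ and $I=(\min(\tau,\tau'),\max(\tau,\tau')]$. Then

$$
f_\theta-f_{\theta'}=P-P'+V\mathbf 1_{\{x>\tau'\}}+\operatorname{sgn}(\Delta)D\mathbf 1_I .\tag{6}
$$

If $\theta'\in\bar\Theta_k$, then $V^{(j)}(\tau')=D^{(j)}(\tau')$ for $j<k$. We write $r=m-k$ and, when $m<2k$, $s=2k-m-1$, so that $m-s=2r+1$.

### Ancillary lemmas

The constants in Lemmas 1–3 depend only on $p$, $\delta$ and $\sigma$.

**LEMMA 1.** *There is $C_0\ge1$ such that, for all $\theta,\theta'\in\bar\Theta_0$:*

*(a) $|P-P'|_*+|V|_*\le Cn^{-1/2}\|f_\theta-f_{\theta'}\|$;*

*(b) if $|\Delta|\ge C_0/n$ and $0\le j\le p$, then*

$$
c|\Delta|^j|D^{(j)}(\tau)|\le\sup_I|D|\le C(n|\Delta|)^{-1/2}\|f_\theta-f_{\theta'}\| .
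$$

*Proof.* Let $Q\in\mathcal P$, and let $J\subset[0,1]$ be an interval of length $\ell$. By Markov's inequality for polynomials, $|Q|\ge\sup_J|Q|/2$ on a subinterval of length $c\ell$. Hence $\|Q\mathbf 1_J\|^2\ge cn\ell\sup_J|Q|^2$ if $\ell\ge C_0/n$.

Applying this on $[0,\delta/2]$ and $(1-\delta/2,1]$, and using the equivalence of norms on $\mathcal P$, gives (a). By (6) and (a), $\|D\mathbf 1_I\|\le C\|f_\theta-f_{\theta'}\|$, which gives the second inequality in (b). The first is norm equivalence for the polynomial $y\mapsto D(\tau+\Delta y)$. □

The next lemma is a form of the classical two-point Taylor formula associated with Hermite (1878), Darboux and Obreshkov.

**LEMMA 2.** *Let $k\le m<2k$, $m\le p$ and $\theta,\theta'\in\bar\Theta_k$. For some $\xi$ between $\tau$ and $\tau'$,*

$$
\big|V^{(s)}(\tau')-(-1)^rb_rD^{(m)}(\xi)\Delta^{2r+1}\big|\le C|\Delta|\,|V|_* .
$$

*Proof.* Let $\psi(x)=(x-\tau)^r(\tau'-x)^r$. The mean value theorem for integrals and $2r+1$ integrations by parts give

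$$
\frac{(r!)^2}{(2r+1)!}D^{(m)}(\xi)\Delta^{2r+1}=\int_\tau^{\tau'}\psi D^{(m)}\,dx=\sum_{i=0}^{2r}(-1)^i\big[\psi^{(i)}D^{(m-1-i)}\big]_\tau^{\tau'} .
$$

The terms with $i<r$ vanish. For $i\ge r$ we have $m-1-i<k$, so $D^{(m-1-i)}$ vanishes at $\tau$ and agrees with $V^{(m-1-i)}$ at $\tau'$. Finally, $\psi^{(2r)}=(-1)^r(2r)!$, and $|\psi^{(i)}(\tau')|\le C|\Delta|$ for $i<2r$. □

For an interval $J$, let $S(J)$ be the maximum of $|\sum_{X_i\in J'}\varepsilon_i|$ over subintervals $J'\subset J$. The total variation of $Q\in\mathcal P$ on $J'$ is at most $2p\sup_{J'}|Q|$. If $J$ contains $N\ge1$ design points, summation by parts and the maximal inequality for Gaussian partial sums therefore give

$$
|\langle\varepsilon,Q\mathbf 1_{J'}\rangle|\le C\sup_{J'}|Q|\ S(J),\qquad\mathrm{pr}\{S(J)>xN^{1/2}\}\le2e^{-x^2/8}.\tag{7}
$$

**LEMMA 3.** *Let $\theta\in\bar\Theta_k$, $a>0$ and $\nu\ge1$. Suppose that*

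$$
\|f_{\theta'}-f_\theta\|^2\ge an|\Delta|^\nu\quad\text{for all }\theta'\in\bar\Theta_k\text{ with }|\Delta|\ge C_0/n .\tag{8}
$$

*Then $\mathrm{pr}_\theta(|\widehat\tau_k-\tau|>t)\le C\exp(-cant^\nu)$ for $t\ge C_0/n$. In particular, $R(\theta,\widehat\tau_k)\le C_0/n+C(an)^{-1/\nu}$.*

*Proof.* Put $g=f_{\widehat\theta_k}-f_\theta$, so that $\|g\|^2\le2\sigma\langle\varepsilon,g\rangle$ by (2). Let

$$
Z_t=n^{-1/2}S([0,1])+(nt)^{-1/2}S([\tau-2t,\tau+2t]).
$$

By (7), $\mathrm{pr}(Z_t>x)\le4e^{-cx^2}$. If $t<|\widehat\tau_k-\tau|\le2t$, then (6), (7) and Lemma 1 give $|\langle\varepsilon,g\rangle|\le C\|g\|Z_t$. Thus

$$
\|f_{\widehat\theta_k}-f_\theta\|\le CZ_t\quad\text{on the event }\{t<|\widehat\tau_k-\tau|\le2t\}.\tag{9}
$$

By (8), this event has probability at most $4\exp(-cant^\nu)$. Summing over $t,2t,4t,\dots$ proves the tail bound when $ant^\nu\ge1$, and otherwise the bound is trivial. Integration gives the risk bound. □

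**LEMMA 4.** *Let $0\le s\le p$ and $t\in(0,1)$. The minimum of $\int_0^1(A+H\mathbf 1_{\{x>t\}})^2dx$ over $A,H\in\mathcal P$, subject to $H^{(j)}(t)=0$ for $j<s$ and $H^{(s)}(t)=1$, is $\lambda_s(t)$.*

*Proof.* The Legendre polynomial of degree $l$ on $[0,1]$ has squared norm $1/(2l+1)$. Its $i$th derivative at $1$ is $\beta_i(l)=(l+i)!/\{i!(l-i)!\}$, read as zero when $l<i$. Put $\alpha_i(l)=(l+i+1)\beta_i(l)$. Since $\alpha_i(l-1)=(l-i)\beta_i(l)$,

$$
\alpha_i(l)\alpha_j(l)-\alpha_i(l-1)\alpha_j(l-1)=(i+j+1)(2l+1)\beta_i(l)\beta_j(l).
$$

Expand the two pieces of $A+H\mathbf 1_{\{x>t\}}$ in the orthonormal Legendre bases of $[0,t]$ and $[t,1]$. By the last identity, the functionals $H^{(i)}(t)$, $0\le i\le s$, have Gram matrix

$$
\begin{aligned}
\Gamma_{ij}&=\big\{t^{-i-j-1}+(-1)^{i+j}(1-t)^{-i-j-1}\big\}\sum_{l=0}^p(2l+1)\beta_i(l)\beta_j(l)\\
&=\alpha_i(p)\alpha_j(p)\int_{-1/(1-t)}^{1/t}y^{i+j}\,dy .
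\end{aligned}
$$

The required minimum is $(\Gamma^{-1})_{ss}$. Its reciprocal is $\alpha_s(p)^2$ times the least squared norm of a monic polynomial of degree $s$ on an interval of length $L=1/\{t(1-t)\}$. That squared norm is attained by the monic Legendre polynomial and equals $(s!)^2b_sL^{2s+1}$, which gives (3). □

**LEMMA 5.** *Let $\theta_0\in\Theta_k$ have order $m$, and let $\nu=\nu(k,m)$, $u>0$ and $\Delta=un^{-1/\nu}$. There are $\theta_n,\theta_n'\in\Theta_k$ tending to $\theta_0$, with break-points $\tau_0$ and $\tau'=\tau_0+\Delta$, such that $\|f_{\theta_n}-f_{\theta_n'}\|=O(1)$. If $k\ge1$ and $m\le2k$, then $\|f_{\theta_n}-f_{\theta_n'}\|^2\to K(\theta_0)u^\nu$. If $k=0$, one can take $\theta_n=\theta_0$.*

*Proof.* As $\Theta_k$ is open in $\bar\Theta_k$, it suffices to construct the sequences in $\bar\Theta_k$.

First let $m\ge2k$. Write $D_0(x)=(x-\tau_0)^mQ(x)$, where $Q(\tau_0)=\kappa/m!$. Give both parameters the polynomials $P_0$ and

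$$
D(x)=(x-\tau_0)^{m-k}(x-\tau')^kQ(x).
$$

The squared distance is $\|D\mathbf 1_I\|^2\le C(n\Delta+1)\Delta^{2m}=O(1)$. If $m=2k\ge2$, it is a Riemann sum converging to

$$
u^\nu(\kappa/m!)^2\int_0^1y^m(1-y)^m\,dy=K(\theta_0)u^\nu .
$$

Now let $m<2k$. Take $A$ and $H$ attaining the minimum in Lemma 4 at $t=\tau_0$, and put $e=(-1)^rb_r\kappa\Delta^{m-s}$. On the span of $y^k,\dots,y^{m-1}$, which has dimension $r$, the map $G\mapsto(G^{(j)}(1))_{s<j<k}$ is a bijection onto $\mathbb R^r$. Indeed, if $G$ is in its kernel, then $G^{(s+1)}$ has degree below $2r$ and has $r$-fold zeros at $0$ and $1$, which forces $G=0$. We can therefore choose $G=G_n$ in this span with

$$
G^{(j)}(1)=\Delta^{j-m}\{eH^{(j)}(\tau')-D_0^{(j)}(\tau')\}\qquad(s<j<k).
$$

The right-hand sides are bounded, and hence so are the coefficients of $G$. Set

$$
D(x)=D_0(x)+\Delta^mG\{(x-\tau_0)/\Delta\}.
$$

Then $D\to D_0$, $D$ has a $k$-fold zero at $\tau_0$, and $\sup_I|D^{(j)}|=O(\Delta^{m-j})$ for $j\le m$. Also $D^{(j)}(\tau')=eH^{(j)}(\tau')$ for $s<j<k$.

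Define $V\in\mathcal P$ by $V^{(j)}(\tau')=D^{(j)}(\tau')$ for $j\le s$, and $V^{(j)}(\tau')=eH^{(j)}(\tau')$ for $j>s$. Then $\theta_n=(\tau_0,P_0,D)$ and $\theta_n'=(\tau',P_0-eA,D-V)$ belong to $\bar\Theta_k$. We have $|V|_*=O(|e|)$ and $V^{(j)}(\tau')=o(|e|)$ for $j<s$, while Lemma 2 gives $V^{(s)}(\tau')/e\to1$. Thus $V/e\to H$. Since $\sup_I|D|=O(|e|)$ and $I$ shrinks to a point, (6) gives

$$
\|f_{\theta_n}-f_{\theta_n'}\|^2=ne^2\{\lambda_s(\tau_0)+o(1)\}\to K(\theta_0)u^\nu.\qquad\square
$$

### Proof of Theorem 1 and Corollary 1

*Proof.* The minimum of the joint densities under $\theta$ and $\theta'$ integrates to $2\Phi\{-\|f_\theta-f_{\theta'}\|/(2\sigma)\}$. Since $|T-\tau|+|T-\tau'|\ge|\Delta|$, we obtain the two-point bound (Le Cam, 1986)

$$
\max\{R(\theta,T),R(\theta',T)\}\ge|\Delta|\,\Phi\{-\|f_\theta-f_{\theta'}\|/(2\sigma)\}.\tag{10}
$$

Together with Lemma 5, this proves the lower bound in Theorem 1. Taking $m=p$ proves the lower bound in Corollary 1.

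For the upper bound, let $\theta_0\in\bar\Theta_k$ have order $m$. Choose $\eta>0$ such that

$$
|D^{(m)}(x)|\ge|\kappa|/2\quad\text{whenever }d(\theta,\theta_0)\le\eta\text{ and }|x-\tau|\le\eta,\tag{11}
$$

where $\kappa=D_0^{(m)}(\tau_0)$. For such $\theta\in\bar\Theta_k$ and for $|\Delta|\ge C_0/n$, Lemma 1(b) gives $\|f_\theta-f_{\theta'}\|^2\ge cn|\Delta|^{2m+1}$. This establishes (8) with $\nu=\nu(k,m)$ if $m\ge2k$, and it also covers $|\Delta|>\eta$ if $m<2k$.

If $m<2k$ and $|\Delta|\le\eta$, Lemma 2 gives $|V|_*\ge c|\Delta|^{2r+1}$. Lemma 1(a) then gives $\|f_\theta-f_{\theta'}\|^2\ge cn|\Delta|^{4r+2}$. So (8) holds uniformly near $\theta_0$, and Lemma 3 completes the proof of Theorem 1.

The set $\{\theta\in\bar\Theta_k\mid P=0,\ |D|_*=1\}$ is compact, and $\nu(k,m)\le\nu(k,p)$. Hence (8) holds on this set with $\nu=\nu(k,p)$ and a common constant. By rescaling, and by adding the same polynomial to $P$ and $P'$, we obtain

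$$
R(\theta,\widehat\tau_k)\le C_0/n+C(n|D|_*^2)^{-1/\nu(k,p)}\qquad(\theta\in\bar\Theta_k,\ D\neq0).\tag{12}
$$

As $|D|_*>\delta$ on $\Theta_k$, Corollary 1 follows. □

### Proof of Theorem 2

*Proof.* A change of variable in (4) shows that

$$
M(\theta)=\max_{u>0}\,u\,\Phi\big[-\{K(\theta)u^\nu\}^{1/2}/(2\sigma)\big].
$$

The local lower bound therefore follows from Lemma 5 and (10).

Put $h=n^{-1/\nu}$. For the upper bound it suffices, by a diagonal argument, to prove the following along any subsequence. If $\theta_n\in\bar\Theta_k$ tends to a parameter $\theta_0$ of order $m$ with $\tau_0\in[\delta,1-\delta]$, then

$$
\limsup_{n\to\infty} h^{-1}R(\theta_n,\widehat\tau_k)\le M(\theta_0).\tag{13}
$$

Here $r\ge1$ and $\nu\ge4r+1$, so $n^{-1/2}=o(h^{2r})$. Write $\kappa=D_0^{(m)}(\tau_0)$. Passing to a subsequence, we may assume that $h^{-1}R(\theta_n,\widehat\tau_k)$ converges to its upper limit and that

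$$
-2D_n^{(m-1)}(\tau_n)/(\kappa h)\to u_*\in[-\infty,\infty].
$$

Call a sequence $\theta_n'\in\bar\Theta_k$, possibly defined only along a further subsequence, a *rival* if $\|f_{\theta_n'}-f_{\theta_n}\|=O(1)$ and $(\tau_n'-\tau_n)/h$ has a finite nonzero limit $u$.

*Step 1: every rival has $u=u_*$.* With $\Delta=\tau_n'-\tau_n$, let

$$
F_n(y)=\Delta^{-2r}D_n^{(k-r)}(\tau_n+\Delta y).
$$

For $j<r$ we have $F_n^{(j)}(0)=0$, and Lemma 1(a) gives $F_n^{(j)}(1)=\Delta^{j-2r}V^{(k-r+j)}(\tau_n')\to0$. Also $F_n^{(2r)}(0)\to\kappa$, and $F_n^{(j)}(0)\to0$ for $j>2r$. By uniqueness of Hermite interpolation, these functionals determine a polynomial. Hence

$$
F_n(y)\to F(y)=\kappa\, y^r(y-1)^r/(2r)!
$$

coefficientwise. As $F^{(2r-1)}(0)=-\kappa/2$, we get $u=u_*$. As $F^{(r)}(0)\ne0$, we also get

$$
|D_n^{(k)}(\tau_n)|\ge ch^r,\qquad D_n^{(j)}(\tau_n)=O(h^{m-j})\quad(0\le j\le p).\tag{14}
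$$

Taylor's formula then shows that, for $z=o(h)$,

$$
D_n^{(j)}(\tau_n+z)=\{1+o(1)\}\,D_n^{(k)}(\tau_n)\,z^{k-j}/(k-j)!\qquad(j<k).\tag{15}
$$

By Lemma 1(a), $\theta_n'\to\theta_0$. The two sequences can therefore be interchanged, and (14) and (15) hold for $\theta_n'$ too.

*Step 2: reduction to one probability.* For $\gamma\in(0,1)$ and $N>0$, let

$$
\mathcal A_n=\big\{\theta''\in\bar\Theta_k\ \big|\ \gamma h<|\tau''-\tau_n|\le h/\gamma,\ \|f_{\theta''}-f_{\theta_n}\|\le N\big\}.
$$

By Lemma 3 and the proof of Theorem 1, $|\widehat\tau_k-\tau_n|/h$ is uniformly integrable. Apply (9) to the finitely many dyadic ranges covering $(\gamma h,h/\gamma]$. It follows that the contribution of $\{\widehat\theta_k\notin\mathcal A_n\}$ to (13) can be made arbitrarily small by choosing $\gamma$ small and then $N$ large.

If there is no rival, then $\mathcal A_n$ is eventually empty and (13) follows. Otherwise, fix a rival $\theta_n'$ and pass to its subsequence. Step 1 implies that $\tau''-\tau_n'=o(h)$ uniformly over $\mathcal A_n$. It remains to show, for fixed $\gamma$ and $N$, that

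$$
\limsup_{n\to\infty}\mathrm{pr}_{\theta_n}(\widehat\theta_k\in\mathcal A_n)\le\Phi\big[-\{K(\theta_0)|u_*|^\nu\}^{1/2}/(2\sigma)\big].\tag{16}
$$

*Step 3: the model has the same linear approximation at $\theta_n$ and $\theta_n'$.* Let

$$
W=\big\{A+B\mathbf 1_{\{x>\tau_0\}}\ \big|\ A,B\in\mathcal P,\ B^{(j)}(\tau_0)=0\text{ for }j\le k-2\big\}.
$$

Consider possibly random functions $\rho_n$ with at most four pieces, each in $\mathcal P$. Call them *negligible* if, for some deterministic $\omega_n\to0$, we have $|\rho_n|\le Cn^{-1/2}$ on $[\tau_0-\omega_n,\tau_0+\omega_n]$ and $|\rho_n|\le\omega_nn^{-1/2}$ elsewhere. In that case $\|\rho_n\|\to0$, and $\langle\varepsilon,\rho_n\rangle=o_p(1)$ by (7). We claim the following.

(i) Uniformly over $\theta''\in\mathcal A_n$, the function $f_{\theta''}-f_{\theta_n'}$ is an element of $W$ plus a negligible function.

(ii) Uniformly over $w\in W$ with $\|w\|$ bounded, there is $\theta''\in\bar\Theta_k$ for which $f_{\theta''}-f_{\theta_n}-w$ is negligible.

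For (i), put $z=\tau''-\tau_n'$ and $U=D_n'-D''$. Then $|U|_*=O(n^{-1/2})$ by Lemma 1(a), and $U^{(j)}(\tau'')=(D_n')^{(j)}(\tau'')$ for $j<k$. Applying (15) to $\theta_n'$ with $j=k-1$ gives $(D_n')^{(k)}(\tau_n')\,z=O(n^{-1/2})$. By (15) again, $D_n'=O(n^{-1/2})$ between $\tau_n'$ and $\tau''$, and $U^{(j)}(\tau'')=o(n^{-1/2})$ for $j\le k-2$. The last bound also holds at $\tau_0$, because $\tau''\to\tau_0$. Now (i) follows from (6), on removing from $U$ its Taylor polynomial of degree $k-2$ at $\tau_0$, which is read as zero if $k=1$.

For (ii), write $w=A+B\mathbf 1_{\{x>\tau_0\}}$, where $|A|_*+|B|_*=O(n^{-1/2})$ by Lemma 1(a). Set

$$
z=-B^{(k-1)}(\tau_0)/D_n^{(k)}(\tau_n),\qquad\tau''=\tau_n+z .
$$

By (14), $z=O(n^{-1/2}h^{-r})=o(h)$. By (15), $D_n=O(n^{-1/2})$ between $\tau_n$ and $\tau''$, and $(D_n+B)^{(j)}(\tau'')=o(n^{-1/2})$ for all $j<k$. Take $P''=P_n+A$, and let $D''$ be $D_n+B$ minus its Taylor polynomial of degree $k-1$ at $\tau''$. This proves (ii).

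*Step 4: comparison of residual sums of squares.* Let $\Pi$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $W$, and put $\mu_n=\Pi(f_{\theta_n'}-f_{\theta_n})$. Since $W$ has fixed dimension, $\|\varepsilon-\Pi\varepsilon\|=O_p(1)$. Hence $\langle\Pi\varepsilon,\rho_n\rangle=o_p(1)$ for negligible $\rho_n$. Applying (ii) with $w=\sigma(\varepsilon-\Pi\varepsilon)$ gives

$$
\|Y-f_{\widehat\theta_k}\|^2\le\sigma^2\|\Pi\varepsilon\|^2+o_p(1).
$$

On the event $\{\widehat\theta_k\in\mathcal A_n\}$, (i) gives

$$
\|Y-f_{\widehat\theta_k}\|^2\ge\|\Pi(Y-f_{\widehat\theta_k})\|^2=\sigma^2\|\Pi\varepsilon\|^2-2\sigma\langle\varepsilon,\mu_n\rangle+\|\mu_n\|^2+o_p(1).
$$

This event therefore implies $2\sigma\langle\varepsilon,\mu_n\rangle\ge\|\mu_n\|^2-o_p(1)$. As $\mu_n$ is deterministic, (16) will follow from

$$
\liminf_{n\to\infty}\|\mu_n\|^2\ge K(\theta_0)|u_*|^\nu.\tag{17}
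$$

*Step 5: proof of (17).* Write $-\mu_n=f_{\theta_n}-f_{\theta_n'}-w_n$, where $w_n=A_n+B_n\mathbf 1_{\{x>\tau_0\}}\in W$. Since $\|w_n\|=O(1)$, we have $|A_n|_*+|B_n|_*=O(n^{-1/2})$.

Suppose that $m=2k$. By (6), $\mu_n=\pm D_n+O(n^{-1/2})$ on the interval $I$ between $\tau_n$ and $\tau_n'$. Here $D_n(\tau_n+\Delta y)=\Delta^mF_n(y)$, so

$$
\|\mu_n\mathbf 1_I\|^2\to|u_*|^\nu\int_0^1F^2\,dy=K(\theta_0)|u_*|^\nu .
$$

Suppose that $m<2k$, so that $n^{-1/2}=h^{m-s}$ and $s\le k-2$. Every subsequence has a further one along which $n^{1/2}(P_n-P_n'-A_n)\to A$ and $n^{1/2}(V-B_n)\to H$ for some $A,H\in\mathcal P$. Along it,

$$
\liminf\|\mu_n\|^2\ge\int_0^1(A+H\mathbf 1_{\{x>\tau_0\}})^2\,dx .
$$

For $j\le s$ we have $B_n^{(j)}(\tau_0)=0$, and hence $H^{(j)}(\tau_0)=\lim n^{1/2}V^{(j)}(\tau_n')$. For $j<s$ this limit is zero, since $V^{(j)}(\tau_n')=D_n^{(j)}(\tau_n')=O(h^{m-j})$ by (14). For $j=s$ it equals $(-1)^rb_r\kappa u_*^{2r+1}$ by Lemma 2. Lemma 4 now gives (17), which completes the proof of (13).

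*Step 6: the global constant.* Let $k<p\le2k$. The lower bound $M_*$ follows from the local bound at parameters of order $p$, on letting $\tau$ and $\kappa$ decrease to $\delta$.

For the upper bound, take any sequence $\theta_n\in\Theta_k$. The risk of $\widehat\tau_k$ does not depend on $P_n$, so let $P_n=0$. Along a subsequence with $|D_n|_*\to\infty$, the risk is $o(n^{-1/\nu(k,p)})$ by (12). Otherwise we may assume that $\theta_n\to\theta_0$, where $\tau_0\in[\delta,1-\delta]$ and $\max_j|D_0^{(j)}(\tau_0)|\ge\delta$. If $\theta_0$ has order $m<p$, the risk is again $o(n^{-1/\nu(k,p)})$ by the proof of Theorem 1, because $\nu(k,m)<\nu(k,p)$. If it has order $p$, then (13) applies and $M(\theta_0)\le M_*$. □

### Proof of Proposition 1

*Proof.* Take $\eta$ from (11), with $\theta_0=\theta$. For $\theta'\in\bar\Theta_k$ with $|\Delta|\le\eta$, Taylor's theorem gives

$$
|V|_*\ge|D^{(k-1)}(\tau')|\ge c|\Delta|^{m-k+1}.
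$$

Use Lemma 1(a) in this range and Lemma 1(b) for $|\Delta|>\eta$. Then (8) holds at $\theta$ with exponent $2(m-k+1)$, and Lemma 3 applies. □

### Proof of Theorem 3

*Proof.* We first show that, whatever the data, every accepted $l$ satisfies

$$
|\widehat\tau_l-\widehat\tau_k|\le C\{(\log n)^4/n\}^{1/\{2(l-k+1)\}}.\tag{18}
$$

Put $\Delta=\widehat\tau_k-\widehat\tau_l$ and $\widehat\kappa=|\widehat D_l^{(l)}(\widehat\tau_l)|$. By (5), $\widehat\kappa\ge1/\log n$ and $|\widehat D_l|_*\le\widehat\kappa\log n$. Lemma 1(b) gives

$$
|\Delta|\le C\{(\log n)^4/n\}^{1/(2l+1)}=o(1/\log n).
$$

By Taylor's theorem,

$$
|\widehat D_l^{(k-1)}(\widehat\tau_k)|\ge\frac{\widehat\kappa\,|\Delta|^{l-k+1}}{(l-k+1)!}-|\widehat D_l|_*|\Delta|^{l-k+2}\ge\frac{c|\Delta|^{l-k+1}}{\log n}.
$$

Since $\widehat D_k^{(k-1)}(\widehat\tau_k)=0$, the left-hand side is at most $|\widehat D_l-\widehat D_k|_*$. This is at most $Cn^{-1/2}\log n$ by Lemma 1(a), which proves (18).

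For $l>k\ge1$ we have $2(l-k+1)<\nu(k,l)$, so the right-hand side of (18) is $o(n^{-1/\nu(k,l)})$. In particular, $|\widehat\tau^S-\widehat\tau_k|=o(n^{-1/\nu(k,p)})$ uniformly in the data. The assertion about the global risk now follows from Corollary 1.

Next, let $\Omega_n$ be the event that, for every interval $J$, the projection of $\varepsilon$ onto $\{Q\mathbf 1_J\mid Q\in\mathcal P\}$ has squared norm at most $C\log n$. This involves at most $n^2$ chi-squared variables, each with at most $p+1$ degrees of freedom. So $\mathrm{pr}(\Omega_n^c)\le n^{-1}$ if $C$ is large enough. The difference $g=f_{\widehat\theta_l}-f_\theta$ has at most three pieces, and $\|g\|^2\le2\sigma\langle\varepsilon,g\rangle$ if the true parameter $\theta$ lies in $\bar\Theta_l$. Hence, on $\Omega_n$,

$$
\|f_{\widehat\theta_l}-f_\theta\|\le C(\log n)^{1/2}\quad\text{whenever }\theta\in\bar\Theta_l .\tag{19}
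$$

Fix $\theta_0\in\Theta_k$ of order $m$, take $\eta$ as in (11), and let the truth $\theta\in\Theta_k$ satisfy $d(\theta,\theta_0)\le\eta$. On $\Omega_n$, any accepted $l$ has $\|f_{\widehat\theta_l}-f_\theta\|\le2\log n$. Lemma 1 then gives $|\widehat\tau_l-\tau|+|\widehat D_l-D|_*\to0$ uniformly. Therefore $|\widehat D_l^{(m)}(\widehat\tau_l)|\ge|\kappa|/4$, which forces $l\le m$. By (18), and since $\nu(k,m)\ge2$,

$$
E_\theta|\widehat\tau^S-\widehat\tau_k|\le o(n^{-1/\nu(k,m)})+n^{-1}=o(n^{-1/\nu(k,m)})
$$

uniformly over these $\theta$. The assertion about $R_\eta$ follows from Theorem 1.

Finally, let $\theta=\theta_0$, so that $\theta\in\Theta_m$. If $m>k$, then on $\Omega_n$ the first condition in (5) holds for $l=m$, by (19) applied with $l=k$ and $l=m$. The second condition also holds, because Lemma 1 gives $\widehat\tau_m\to\tau_0$ and $\widehat D_m\to D_0$ uniformly on $\Omega_n$. As no larger value is accepted, $\widehat l=m$ on $\Omega_n$, and this remains true if $m=k$. Consequently

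$$
R(\theta_0,\widehat\tau^S)\le R(\theta_0,\widehat\tau_m)+n^{-1}=O(n^{-1/2}),
$$

by Theorem 1 with $k$ replaced by $m$, since $\nu(m,m)=2$. □

### Proof of Theorem 4

*Proof.* Put $h=n^{-1/(2m+1)}$ and fix $u>0$. Lemma 5 provides $\theta_n'\to\theta$ with break-point $\tau+uh$ and $\|f_{\theta_n'}-f_\theta\|=O(1)$. Under $\theta$, the likelihood ratio has second moment $\exp(\|f_{\theta_n'}-f_\theta\|^2/\sigma^2)=O(1)$. By the Cauchy–Schwarz and Markov inequalities,

$$
\mathrm{pr}_{\theta_n'}(|T_n-\tau|>uh/2)\le C\{R(\theta,T_n)/(uh)\}^{1/2}\to0 .
$$

Hence $\liminf h^{-1}R_\eta(\theta,T_n)\ge\liminf h^{-1}R(\theta_n',T_n)\ge u/2$, and $u$ is arbitrary. □
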